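# Optimal Interactive Search with a Scale-Free Comparison Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparison-based search, a user steers a system towards a target $x\in\mathbb R^d$ by repeatedly picking the closer of two points. Under the scale-free $\gamma$-CKL oracle, the odds of each pick equal a ratio of distances raised to the power $\gamma$. Chumbalov, Klein, Maystre and Grossglauser proved exponential convergence under this oracle, with a scheme that spends $d^{\Omega(d)}$ queries on each halving of the error. We determine the optimal number of queries up to universal constants, jointly in $d$, $\gamma$, the accuracy $\varepsilon$ and the failure probability $\delta$. We also find the exact leading constant on both sides of a transition at $\gamma\approx\sqrt d$. The cost is $(8+o(1))\,d^2\gamma^{-2}\log(1/\varepsilon)$ below the transition in high dimension, and $(1+o(1))\,d\log_2(1/\varepsilon)$ above it. The sharp lower bound comes from a Hardy inequality with two poles.

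## 1 Introduction

People who cannot describe what they are looking for can often say which of two examples resembles it more. Interactive search turns a sequence of such judgements into an estimate of the target. Its cost depends on how the judgements behave as the examples approach the target. If their reliability depends only on distance ratios, a fine distinction is as easy as a coarse one, and the error can decay geometrically.

Chumbalov et al. [1] established this for the $\gamma$-CKL oracle. Their algorithm moves between hypercubes in stages, zooming in or backtracking. Their main theorem provides, after $s$ stages, a region that contains the target with probability $1-\delta$ and whose expected depth is linear in $s$. The rate per query is left unspecified. The stage they analyse tests every cell of a grid with more than $(12\sqrt d)^d$ cells, and they give no lower bound.

We find the optimal rate. A halving of the error costs $\Theta(d+d^2/\gamma^2)$ queries, with $O(d)$ computation per query. We also determine the price of confidence, which has three regimes, and the leading constants for weak and strong oracles. For the original CKL oracle ($\gamma=2$) in high dimension, the optimal cost is $(2+o(1))d^2\log(1/\varepsilon)$.

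**Related work.** The CKL model is due to Tamuz et al. [2]. Lim and Auer [3] studied the same oracle with a general exponent. They find one of $n$ database items in $O((14d)^d\log n)$ expected queries and ask whether the exponential factor is avoidable. Their queries must be database items. We work in the continuous setting of [1] and do not settle that restricted version. Exponential error decay through adaptive recentring is also known for other one-bit measurement models [4, 5].

Our algorithm keeps the stage structure of [1], and backtracking against noise goes back at least to Feige et al. [6]. Our potential function resembles those used for step-size adaptation in evolution strategies [7]. Averaging signed random directions is standard in one-bit sensing [8], and combining long probes with short steps is the idea of rescaled mutations [9]. One lower bound tracks Fisher information, in the spirit of the van Trees inequality, and controls its growth by the multipolar Hardy inequality of Cazacu and Zuazua [10]. The other applies the classical change-of-measure method.

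Section 2 states the problem and the results. Section 3 presents the algorithm and Section 4 the lower bounds. Full proofs are in the appendices.

## 2 Model

The target $x$ lies in the hypercube $\Omega=[-d^{-1/2},d^{-1/2}]^d$, which is inscribed in the unit ball. A query is any pair $(a,b)$ of distinct points of $\mathbb R^d$. Using fresh randomness, the oracle answers $Y=1$ (it picks $a$) or $Y=-1$, with

$$
\mathbf P[Y=1]=\frac{|x-b|^\gamma}{|x-a|^\gamma+|x-b|^\gamma}=\frac1{1+e^{-\gamma g_{a,b}(x)}},\qquad g_{a,b}(x)=\log\frac{|x-b|}{|x-a|}.
$$

Here $|\cdot|$ is the Euclidean norm and $\gamma>0$ is known. Note that $\mathbf EY=\tanh(\gamma g_{a,b}(x)/2)$.

Let $N=N(d,\gamma,\varepsilon,\delta)$ be the least $n$ for which some randomized adaptive algorithm asks at most $n$ queries and outputs $\hat x$ with $\mathbf P[|\hat x-x|>\varepsilon]\le\delta$ for every $x\in\Omega$. Write $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive universal constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also universal.

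**Theorem 1.** *There is a universal $\varepsilon_0>0$ such that, for all $d\ge1$, $\gamma>0$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$,*

$$
N\asymp\Big(d+\frac{d^2}{\gamma^2}\Big)L+\Big(\frac d{\gamma^2}+\min\Big\{1,\frac{\sqrt d\,L}{\gamma}\Big\}\Big)\log\frac1\delta .
$$

Thus the price of confidence falls until $\gamma$ reaches $\sqrt d$, stays level until $\gamma$ reaches $\sqrt dL$, and then falls again.

**Theorem 2.** *Fix $\delta\in(0,1/2]$. Let $\varepsilon\to0$, with $d$ and $\gamma$ allowed to vary.*

*(a) If $\max(1,\gamma)/\sqrt d\to0$, then $N=(8+o(1))\,d^2L/\gamma^2$.*

*(b) If $\gamma/\sqrt d\to\infty$, then $N=(1+o(1))\,d\log_2(1/\varepsilon)$.*

*Part (a) has an explicit form. If $0<\rho\le1/10$ and $\max(1,\gamma)\le\rho^3\sqrt d/10$, then for all $\varepsilon<1$ and $\delta\le1/2$,*

$$
\frac{8(d-2)^2}{\gamma^2}(L-\log14)\le N\le(1+9\rho)\frac{8d^2}{\gamma^2}\Big(L+1+\frac{4\log(1/\delta)}{\rho^4d}\Big).\tag{1}
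$$

In [1], $\gamma$ is scaled linearly with $d$ so that random queries remain informative. Part (b) shows that designed queries need much less. Once $\gamma\gg\sqrt d$, the oracle is asymptotically as useful as a noiseless one.

## 3 An Adaptive Algorithm with the Optimal Convergence Rate

The state of the search is a ball with centre $m$ and radius $\sigma$. The oracle is invariant under translation and scaling, so each stage can use coordinates in which this ball is the unit ball. In these coordinates the target is $z=(x-m)/\sigma$, and we write $r=|z|$.

> **Algorithm 1** (parameter $\theta>0$). Start with $m=0$ and $\sigma=1$. In each stage:
>
> 1. Run TEST, which returns *in* or *out*.
> 2. If *out*, backtrack: $\sigma\leftarrow e^{\theta}\sigma$.
> 3. If *in*, run MOVE to obtain a vector $w$. Set $m\leftarrow m+\sigma w$, and then $\sigma\leftarrow e^{-\theta}\sigma$.

### 3.1 Convergence Analysis

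We first analyse the algorithm under two assumptions on its subroutines.

**Assumption 1.** With probability at least $1-p_1$, TEST returns *in* if $r\le1$ and *out* if $r\ge\Lambda$.

**Assumption 2.** MOVE always returns $|w|\le M$. If $r\le\Lambda$, then $|z-w|\le e^{-\theta}\max(r,1)$ with probability at least $1-p_2$.

A stage *fails* if a subroutine violates its guarantee. Given the past, this has probability at most $p=p_1+p_2$. Let $m_s$ be the centre after $s$ stages, and let $F_s$ be the number of failures among them.

**Lemma 3.** *With $\Delta=4\theta+2\log(1+M)$, every run satisfies*

$$\log|x-m_s|\le-s\theta+\Delta F_s.$$

*Suppose also that $\theta\le1/8$, $M\le1/4$, $p\le3e^{-H}$ for some $H>0$, and $\theta':=\theta-6e^{-H/2}/H>0$. Then $\mathbf E|x-m_s|^{H/2}\le e^{-s\theta'H/2}$. In particular, $\lceil(L+2H^{-1}\log(1/\delta))/\theta'\rceil$ stages give error at most $\varepsilon$ with probability at least $1-\delta$.*

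The proof combines $\log\sigma$ with the number of backtracks needed to recapture the target. Every stage that does not fail lowers this potential by at least $\theta$.

### 3.2 Scale-Free Tests and Moves

Let $u$ denote a uniformly random unit vector, drawn afresh for each query, and let $\beta=\min(1,\gamma)$. TEST asks queries $(0,Ru)$ for a suitable $R$ and compares the average answer with a threshold.

**Lemma 4.** *For every $H>0$, Assumption 1 can be met with $p_1=e^{-H}$ in the following ways.*

*(a) With $\Lambda=200$ and $\lceil3200H/\beta^2\rceil$ queries, for all $d$ and $\gamma$.*

*(b) With $\Lambda=e^\theta$ and $\lceil3200H/(\beta\theta)^2\rceil$ queries, if $\theta\le1/8$ and $\max(1,\gamma)\le\theta\sqrt d/40$.*

The basic MOVE asks $n$ queries $(u_i,-u_i)$ and takes a step of fixed length along $W=\sum_iY_iu_i$. Put

$$\chi(r)=\frac{2r}{1+r^2},\qquad\mu=\frac{\gamma}{2d(1+\gamma/\sqrt d)}.$$

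**Lemma 5.** *Let $r>0$, $v=z/r$ and $\nu=\sqrt{2H/d}$, and let $W_\perp$ be the component of $W$ orthogonal to $v$. With probability at least $1-2e^{-H}$,*

$$\langle W,v\rangle\ge n\mu\chi(r)-2\nu\sqrt n\qquad\text{and}\qquad|W_\perp|\le(1+\nu)\sqrt n.$$

This estimate gives the first two moves below. The other two are designed for strong oracles.

**Lemma 6.** *Assumption 2 can be met in the following ways.*

*(a) For $H\ge d$: with $\Lambda=200$, $\theta=1/6400$, $M=1/8$, $p_2=2e^{-H}$ and $O(H(1+d/\gamma^2))$ queries.*

*(b) For $0<\rho\le1/10$: with $\theta=\rho^2/2$, $\Lambda=e^\theta$, $M=\rho$, $p_2=2e^{-\rho^4d/2}$ and $\lceil\rho^2(1+3\rho)^2/\mu^2\rceil$ queries.*

*(c) For $\gamma\ge C\sqrt d$ and any integer $k\ge1$: with $\Lambda=1$, universal $\theta$ and $M$, $p_2=e^{-ck\gamma\sqrt d}$ and $2dk$ queries.*

*(d) For any sufficiently large integer $k$, $M=400\sqrt k$ and $\gamma^2\ge k4^kM^2d$: with $\Lambda=200$, $e^{-\theta}=2^{-k}M\sqrt{21k}$, $p_2=1/k$ and $dk$ queries.*

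Appendix A derives the upper bounds of Theorems 1 and 2 from these lemmas.

### 3.3 Implementation

Both tests and moves (a) and (b) keep only running sums. They use $O(d)$ operations per query and $O(d)$ memory, and they need neither $\varepsilon$ nor $\delta$ in advance. Move (c) is needed only when $\gamma\ge C\sqrt dL$. It uses a fixed pair of orthonormal bases, whose existence is Kashin's theorem. Move (d) is bisection in a random basis. We have not optimized the universal constants.

## 4 Lower Bounds

The main difficulty is that a query placed near the target can be very informative. We show that the posterior cannot put much mass near the query points unless its Fisher information is already large. One query can therefore increase the expected Fisher information only by a fixed factor.

Let $f_0(x)=d^{d/4}\prod_i\cos(\pi\sqrt d\,x_i/2)$ on $\Omega$, and $f_0=0$ elsewhere. Then $f_0^2$ is a probability density.

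**Proposition 7.** *If $x$ has density $f_0^2$, every algorithm with $n$ queries satisfies*

$$
\mathbf E|\hat x-x|^{-2}\le\frac{\pi^2d^2}{(d-2)^2}\Big(1+\frac{\gamma^2}{4(d-2)^2}\Big)^n\qquad\text{if }d\ge3,
$$

*and $\mathbf E|\hat x-x|^{-1/2}\le C(1+C\gamma^2)^n$ if $d\le2$.*

For the dependence on $\delta$, we compare the oracle with reference oracles that ignore the target.

**Proposition 8.** *Let $\varepsilon\le1/5$, $\delta\le1/2$ and $\ell=1+\lfloor\log_2(1/(5\varepsilon))\rfloor$. Then*

$$\log\frac1{4\delta}\le CN\min\Big\{\frac{\gamma^2}d,\ 1+\frac{\gamma}{\ell\sqrt d}\Big\}.$$

The second term explains the plateau in Theorem 1. A query can strongly contradict a wrong estimate only if its scale matches the size of the error, and there are $\ell$ scales to check.

## 5 Conclusion

The query complexity of continuous search under the $\gamma$-CKL oracle is now known up to universal constants in all four parameters. Its leading constant is known on both sides of the transition at $\gamma\approx\sqrt d$. The constant when $\gamma/\sqrt d$ has a finite positive limit remains open. Our bounds also do not cover queries restricted to a given database.

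## A Full proofs for the upper bounds

Write $v=z/r$ and $t=\langle u,v\rangle$. We use the standard facts

$$\mathbf Et^2=1/d,\qquad\mathbf Et^4\le3/d^2,\qquad\mathbf Ee^{\lambda t}\le e^{\lambda^2/(2d)}.$$

For any unit vector $u$, direct calculation gives

$$g_{u,-u}(z)=\operatorname{artanh}\frac{2\langle u,z\rangle}{1+|z|^2}=\operatorname{artanh}(\chi(r)t).\tag{2}$$

Call an answer *wrong* if it picks the strictly farther point. Since $|\operatorname{artanh}y|\ge|y|$,

$$\mathbf P[\text{the answer to }(u,-u)\text{ is wrong}]\le\exp\Big(-\frac{2\gamma|\langle u,z\rangle|}{1+|z|^2}\Big).\tag{3}$$

**Proof of Lemma 3.** Let $j=\lceil\theta^{-1}\log\max(r,1)\rceil$ and $V=\log\sigma+2\theta j$. Initially $V=0$, and always $\log|x-m|\le V$. Primes on $r$, $j$ and $V$ denote values after a stage.

Suppose the stage does not fail. If it backtracks, then $r>1$ and $r'=e^{-\theta}r$, so $j'=j-1$. If it moves, then $r<\Lambda$ and $r'=e^\theta|z-w|\le\max(r,1)$, so $j'\le j$. In both cases $V'\le V-\theta$.

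Suppose the stage fails. A backtrack gives $V'\le V+\theta$. A move gives $\max(r',1)\le e^\theta(1+M)\max(r,1)$, so $j'\le j+2+\theta^{-1}\log(1+M)$. In both cases $V'\le V-\theta+\Delta$. This proves the first claim.

Under the additional hypotheses, $\Delta\le1$. Conditioning stage by stage gives

$$\mathbf Ee^{HF_s/2}\le(1+pe^{H/2})^s\le\exp(3se^{-H/2}).$$

The moment bound follows, and Markov's inequality gives the number of stages. ∎

**Proof of Lemma 4.** The mean answer $h(r)$ to $(0,Ru)$ depends on $z$ only through $r$. Suppose that

$$\inf_{r\le1}h(r)-\sup_{r\ge\Lambda}h(r)\ge\Gamma>0.$$

Return *in* when the average of $n$ answers exceeds the midpoint of this gap. By Hoeffding's inequality, the error probability is at most $e^{-n\Gamma^2/8}$. It therefore suffices to obtain $\Gamma=\beta/20$ in (a) and $\Gamma=\beta\theta/20$ in (b).

Since $h(0)=1$, we may assume $r>0$. With $q=R/r$, the odds of $Y=1$ given $u$ are $(1+q^2-2qt)^{\gamma/2}$.

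(a) Take $D=\min(d,\max(1,\gamma))$ and $R=100/\sqrt D$.

First let $\gamma\le1$, so that $R=100$. If $r\le1$, then $|z-Ru|/r\ge3$, and concavity gives $h(r)\ge\gamma\tanh(\frac12\log3)=\gamma/2$. If $r\ge200$, then $|z-Ru|/r\le3/2$, so $h(r)\le\gamma/4$.

Now let $\gamma>1$ and $r\le1$. Then $\mathbf P[|t|>q/4]\le16/(dq^2)\le0.0016$. Outside this event, the odds are at least $(1+5000/\gamma)^{\gamma/2}\ge\sqrt{5001}>70$. Hence $\mathbf P[Y=-1]\le1/60$.

If instead $r\ge200$, then $q\le1/(2\sqrt D)$. By symmetry and the Paley–Zygmund inequality,

$$\mathbf P[t\ge1/(4\sqrt d)]\ge\tfrac12\cdot\tfrac13(15/16)^2>1/7.$$

On this event the odds are at most $e^{1/8}$ if $D=\gamma$, and at most $1$ if $D=d$. Hence $\mathbf P[Y=-1]\ge1/21$. The gap is at least $2(1/21-1/60)>1/20$.

(b) Take $R^2=\beta/\gamma\le1$, and set $G(y)=\tanh(\frac\gamma4\log(1+R^2e^{-2y}))$. We have

$$|\log(1+q^2-2qt)-\log(1+q^2)|\le\frac{|t|}{1-|t|}\le\frac{2|t|}{1-t^2}.$$

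The density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$, and the hypothesis forces $d\ge5$. Therefore $\mathbf E[|t|/(1-t^2)]=\frac{d-1}{d-3}\mathbf E|t|\le2/\sqrt d$. Since $\tanh$ is 1-Lipschitz, for all $r>0$,

$$|h(r)-G(\log r)|\le\gamma/\sqrt d\le\beta\theta/40.$$

The function $G$ is decreasing. For $0\le y\le1/8$,

$$-G'(y)\ge\operatorname{sech}^2(1/4)\,\frac{\beta}{2(e^{1/4}+1)}\ge\frac\beta{10}.$$

The gap is therefore at least $\beta\theta/10-2\beta\theta/40=\beta\theta/20$. ∎

**Proof of Lemma 5.** Let $\xi=Yt$ and $\alpha=\gamma\chi(r)/2\le\gamma/2$. We use (2), the inequality $\tanh y\ge y/(1+y)$ for $y\ge0$, Cauchy–Schwarz, and $\mathbf E|t|^3\le\sqrt3d^{-3/2}$. They give

$$
\mathbf E\xi\ge\mathbf E\frac{\alpha t^2}{1+\alpha|t|}\ge\frac{\alpha(\mathbf Et^2)^2}{\mathbf Et^2+\alpha\mathbf E|t|^3}\ge\mu\chi(r).
$$

Let $\xi'$ be an independent copy of $\xi$. Since $|\xi|=|t|$, convexity gives

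$$\mathbf Ee^{\lambda(\xi-\mathbf E\xi)}\le\mathbf E\cosh(\lambda(\xi-\xi'))\le\mathbf E\cosh(2\lambda t)\le e^{2\lambda^2/d}.$$

By Chernoff's bound, $\langle W,v\rangle$ falls more than $\sqrt{8nH/d}=2\nu\sqrt n$ below its mean with probability at most $e^{-H}$.

Given $t$, the component $u_\perp$ is symmetric and independent of $Y$. Thus $Yu_\perp$ has the law of $u_\perp$, and $\mathbf Ee^{\langle y,W_\perp\rangle}\le e^{n|y|^2/(2d)}$ for all $y\in\mathbb R^d$. By [11], a random vector $Z\in\mathbb R^d$ with $\mathbf Ee^{\langle y,Z\rangle}\le e^{A|y|^2/2}$ for all $y$ satisfies

$$\mathbf P[|Z|^2>A(d+2\sqrt{dH}+2H)]\le e^{-H}.$$

For $A=n/d$, this threshold is at most $n(1+\nu)^2$. ∎

**Proof of Lemma 6.** In (a)–(c), $w$ has a prescribed length and points along a vector $W$, in an arbitrary direction if $W=0$. Let $\phi$ be the angle between $w$ and $z$.

We begin with an elementary fact. Let $0<c_0\le1\le\Lambda$, $|w|=c_0/4$ and $\theta=c_0^2/(8\Lambda)$. If $r\le1/2$, then $|z-w|\le3/4\le e^{-\theta}$. If $1/2\le r\le\Lambda$ and $\cos\phi\ge c_0$, then

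$$|z-w|^2\le r^2-\frac{c_0^2r}2+\frac{c_0^2}{16}\le r^2\Big(1-\frac{c_0^2}{4\Lambda}\Big)\le e^{-2\theta}r^2.\tag{4}$$

(a) For $1/2\le r\le200$ we have $\chi(r)\ge1/200$. Take $n=\lceil(200(1+3\nu)/\mu)^2\rceil=O(H(1+d/\gamma^2))$. On the event of Lemma 5, $\langle W,v\rangle\ge(1+\nu)\sqrt n\ge|W_\perp|$. Apply (4) with $c_0=1/2$.

(b) Take $|w|=\rho$. If $r\le1/2$, then $|z-w|\le0.6\le e^{-\theta}$. If $1/2\le r\le e^\theta$, then $\chi(r)\ge4/5$. Apply Lemma 5 with $H=\rho^4d/2$, so that $\nu=\rho^2$. On its event,

$$\langle W,v\rangle\ge\sqrt n\,\chi(r)\rho(1+\rho/2),\qquad|W_\perp|\le\sqrt n(1+\rho^2).$$

Since $\chi\le1$ and $(1+\rho/2)^2(1-\rho^2)\ge(1+\rho^2)^2$, these bounds imply $\cos\phi\ge\chi(r)\rho$. With $y=r^2$, it follows that

$$|z-w|^2\le\Phi(y):=y-\frac{4\rho^2y}{1+y}+\rho^2.$$

The function $\Phi$ is increasing, so $\Phi(y)\le1-\rho^2\le e^{-2\theta}$ for $y\le1$. For $1\le y\le e^{\rho^2}$,

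$$\frac{\Phi(y)}y=1-\rho^2+\rho^2\frac{(y-1)^2}{y(1+y)}\le1-\rho^2+2\rho^6\le e^{-\rho^2}=e^{-2\theta}.$$

(c) Kashin's theorem [12] provides a universal $c_K\in(0,1]$ with the following property. Every $\mathbb R^d$ has two orthonormal bases, listed together as $u_1,\dots,u_{2d}$, such that $\sum_i|\langle u_i,v\rangle|\ge c_K\sqrt d$ for all unit vectors $v$.

Ask each query $(u_i,-u_i)$ exactly $k$ times, and let $W=k^{-1}\sum_{i,l}Y_{il}u_i$. Then $|W|\le2\sqrt d$. Suppose $1/2\le r\le1$, and put

$$t_i=\langle u_i,v\rangle,\qquad B=\sum_{i,l}|t_i|\,\mathbf 1\{Y_{il}t_i<0\}.$$

By (3), each indicator has mean at most $e^{-\gamma|t_i|/2}$. Independence gives $\mathbf Ee^{\gamma B/2}\le2^{2dk}$. For $\gamma\ge23\sqrt d/c_K$, Markov's inequality yields

$$\mathbf P[B>kc_K\sqrt d/4]\le e^{-kc_K\gamma\sqrt d/16}.$$

Outside this event, $\langle W,v\rangle=\sum_i|t_i|-2B/k\ge c_K\sqrt d/2$. Apply (4) with $c_0=c_K/4$.

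(d) Draw a uniformly random orthonormal basis $u_1,\dots,u_d$, and put $z_i=\langle z,u_i\rangle$. For each $i$, bisect $[-M/\sqrt d,M/\sqrt d]$ a total of $k$ times. At a midpoint $\tau$, ask $((\tau+1)u_i,(\tau-1)u_i)$ and keep the upper half if $Y=1$, the lower half otherwise. Let $w_i$ be the midpoint of the final interval and $w=\sum_iw_iu_i$. Then $|w|\le M$.

If $z_i$ lies beyond an endpoint of the final interval, that endpoint is either an original endpoint or a threshold with a wrong answer. Hence, with an empty maximum read as zero,

$$|z_i-w_i|\le\frac{2^{-k}M}{\sqrt d}+\Big(|z_i|-\frac M{\sqrt d}\Big)_++\max_{\tau\text{ wrong}}|z_i-\tau|.$$

Let $r\le\Lambda=200$. Since $\mathbf P[|z_i|>y]\le2e^{-dy^2/(2\Lambda^2)}$, the second term has mean square at most $4\Lambda^2e^{-2k}/d\le4^{-k}M^2/d$.

For the third term, note that $|z-\tau u_i|\le2M$. By (3), applied to $z-\tau u_i$, an answer at distance $y=|z_i-\tau|$ is wrong with conditional probability at most $e^{-\gamma y/(3M^2)}$. Also $y^2e^{-\gamma y/(3M^2)}\le5M^4/\gamma^2$. So the third term has mean square at most $5kM^4/\gamma^2\le5\cdot4^{-k}M^2/d$.

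Summing over $i$ gives $\mathbf E|z-w|^2\le3(1+1+5)4^{-k}M^2=e^{-2\theta}/k$. Markov's inequality completes the proof. ∎

**Proof of the upper bound in Theorem 1.** We may assume $L\ge1$. Use Lemmas 4(a) and 6(a) with $H=H_0d$, where the universal constant $H_0\ge1$ is large enough that $\theta'\ge\theta/2$. A stage costs $O(d+d^2/\gamma^2)$ queries, so Lemma 3 gives

$$N\le C(1+d/\gamma^2)(dL+\log(1/\delta)).$$

This is the claimed bound when $\gamma\le C\sqrt dL$.

For larger $\gamma$, omit TEST and run move (c) in each of $s=\lceil L/\theta\rceil$ stages, with $k=\lceil\log(s/\delta)/(c\gamma\sqrt d)\rceil$. As long as no move fails, $r\le1$ persists. By a union bound, the final error is at most $e^{-s\theta}\le\varepsilon$ with probability at least $1-\delta$. Since $\log s=O(L)=O(\gamma)$, the cost is

$$2dks=O\Big(dL+\frac{\sqrt dL}\gamma\log\frac1\delta\Big).\qquad∎$$

**Proof of the upper bounds in Theorem 2.** For (1), use Lemmas 4(b) and 6(b) with $\theta=\rho^2/2$ and $H=\rho^4d/2$. The hypothesis implies

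$$\max(1,\gamma)\le\frac{\theta\sqrt d}{40},\qquad H\ge\frac{50}{\rho^2},\qquad1\le\frac d{\beta^2}\le\frac{\rho^6d^2}{100\gamma^2}.$$

In particular, $\theta'\ge\theta-12/H^2\ge(1-\rho)\theta$. Including rounding, a stage costs at most

$$
\frac{\rho^2(1+3\rho)^2}{\mu^2}+\frac{6402d}{\beta^2}\le\frac{8\theta d^2}{\gamma^2}\Big[(1+3\rho)^2\Big(1+\frac{\rho^3}{10}\Big)^2+17\rho^4\Big]\le(1+7\rho)\frac{8\theta d^2}{\gamma^2}.
$$

Lemma 3 and the inequality $(1+7\rho)/(1-\rho)\le1+9\rho$ give the upper bound in (1). For part (a), take the limit with $\rho$ fixed, and then let $\rho\to0$.

For part (b), fix a large $k$. Eventually Lemma 6(d) applies and $\beta=1$. Combine it with Lemma 4(a) for $H=\log k$. A stage costs $dk+O(\log k)$ queries, and

$$p\le2/k,\qquad\theta=k\log2-O(\log k),\qquad\Delta\le5\theta.$$

By Markov's inequality, $F_s\le2s/(k\delta)$ with probability at least $1-\delta$. On this event, Lemma 3 gives $\log|x-m_s|\le-s\theta(1-10/(k\delta))$. Hence

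$$\limsup\frac N{dL}\le\frac{k+O(\log k)}{\theta(1-10/(k\delta))}.$$

The right side tends to $1/\log2$ as $k\to\infty$. ∎

## B Full proofs for the lower bounds

Each argument draws the target from a prior. By conditioning on its internal randomness, we may take the algorithm to be deterministic. We may also assume that it asks exactly $n$ queries.

**Proof of Proposition 7.** Fix a query $(a,b)$. Write $g=g_{a,b}$ and $\psi=\arctan e^{-\gamma g/2}$. The two answers have probabilities $\cos^2\psi$ and $\sin^2\psi$, and $|d\psi/dg|\le\gamma/4$.

*Case $d\ge3$.* Let $\mathcal E(f)=\int|\nabla f|^2$. First take $f$ smooth, with compact support avoiding $a$ and $b$. The two-pole case of the inequality in [10] states that

$$\frac{(d-2)^2}4\int f^2|\nabla g|^2\le\mathcal E(f).\tag{5}$$

We include the short proof. Let

$$A=\frac{x-a}{|x-a|^2}+\frac{x-b}{|x-b|^2},\qquad S=\frac1{|x-a|^2}+\frac1{|x-b|^2}.$$

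Then $\operatorname{div}A=(d-2)S$, and the parallelogram law gives $|A|^2=2S-|\nabla g|^2$. Expand $0\le\int|\nabla f+\frac{d-2}2fA|^2$ and integrate the cross term by parts. The terms in $S$ cancel, leaving (5).

Next we use the IMS localization identity

$$|\nabla(f\cos\psi)|^2+|\nabla(f\sin\psi)|^2=|\nabla f|^2+f^2|\nabla\psi|^2.$$

Together with (5) and $|\nabla\psi|\le\frac\gamma4|\nabla g|$, it gives

$$\mathcal E(f\cos\psi)+\mathcal E(f\sin\psi)\le K\mathcal E(f),\qquad K=1+\frac{\gamma^2}{4(d-2)^2}.\tag{6}$$

The functions $f$ considered so far are dense in $H^1(\mathbb R^d)$. Hence multiplication by $\cos\psi$ or $\sin\psi$ preserves $H^1$, and (6) holds on all of $H^1$.

For an answer sequence $\omega\in\{\pm1\}^n$, let $P_x(\omega)$ be its probability, $\hat x_\omega$ the output, and $f_\omega(x)=f_0(x)\sqrt{P_x(\omega)}$. Applying (6) at every node of the decision tree yields

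$$\sum_\omega\mathcal E(f_\omega)\le K^n\mathcal E(f_0)=K^n\pi^2d^2/4.$$

The classical Hardy inequality states that $\int f^2|x-y|^{-2}dx\le4(d-2)^{-2}\mathcal E(f)$ for all $f\in H^1$ and $y\in\mathbb R^d$. Therefore

$$\mathbf E|\hat x-x|^{-2}=\sum_\omega\int\frac{f_\omega(x)^2}{|x-\hat x_\omega|^2}\,dx\le\frac{\pi^2d^2}{(d-2)^2}K^n.$$

*Case $d\le2$.* Use instead

$$\mathcal E(f)=\iint\frac{(f(x)-f(y))^2}{|x-y|^{d+1/2}}\,dx\,dy.$$

This is finite for the compactly supported Lipschitz function $f_0$. The fractional Hardy inequality (see [13]) states that $\int f^2|x-a|^{-1/2}dx\le C\mathcal E(f)$ for all $a$ and all $f\in L^2$ with $\mathcal E(f)<\infty$.

Let $\Theta=(\cos\psi,\sin\psi)$. Then

$$|f(x)\Theta(x)-f(y)\Theta(y)|^2=(f(x)-f(y))^2+f(x)f(y)|\Theta(x)-\Theta(y)|^2,$$

and

$$|\Theta(x)-\Theta(y)|^2\le\frac{\gamma^2}8\Big(\log^2\frac{|y-a|}{|x-a|}+\log^2\frac{|y-b|}{|x-b|}\Big).$$

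By scaling and rotational symmetry,

$$\int\log^2\frac{|y-a|}{|x-a|}\,\frac{dy}{|x-y|^{d+1/2}}\le C|x-a|^{-1/2},$$

because the integral converges at $y=x$, at $y=a$ and at infinity. Now use $f(x)f(y)\le(f(x)^2+f(y)^2)/2$ and the fractional Hardy inequality at $a$ and at $b$. This gives (6) with $K=1+C\gamma^2$. Sum over the decision tree as before, and apply the fractional Hardy inequality at each $\hat x_\omega$. ∎

**Proof of Proposition 8.** Let $X$ be uniform on $\Omega$. A ball of radius $y$ has volume at most $(2\pi e/d)^{d/2}y^d$. So for every $a$,

$$\mathbf P[|X-a|\le y]\le(2.1y)^d.\tag{7}$$

Let $U_a=|X-a|/(1+|a|)\le1$. Then $\mathbf P[U_a\le y]\le(7y)^d$. This follows from (7) if $|a|\le2$, and from $U_a>1/3$ otherwise. Integrating this bound gives

$$\mathbf E\log^2U_a\le C,\qquad\mathbf EU_a^{-q}\le C\quad\text{for }0<q\le\min(4,d/2).\tag{8}$$

*Change of measure.* Let $\Pi$ be a prior on $\Omega$ that gives every ball of radius $\varepsilon$ mass at most $1/2$. Fix a deterministic algorithm with $N$ queries whose failure probability under $\Pi$ is at most $\delta$. Let $P_{x,a,b}$ be the law of the true answer to $(a,b)$. Consider a reference oracle that answers with a law $Q_{a,b}$ not depending on the target.

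Under the reference oracle, the transcript is independent of $x$, so the algorithm fails with probability at least $1/2$. Data processing and the chain rule for relative entropy give

$$\frac12\log\frac1{4\delta}\le N\sup_{a,b}\ \mathbf E_{x\sim\Pi}\,\mathrm{KL}(Q_{a,b}\,\|\,P_{x,a,b}).\tag{9}$$

*First bound.* Take $x=X$, which is admissible by (7). Let $Q_{a,b}$ have log-odds $\gamma\,\mathbf Eg_{a,b}(X)$. The relative entropy between Bernoulli laws with log-odds $y$ and $y'$ is at most $(y-y')^2/8$. So the expectation in (9) is at most $\gamma^2\operatorname{Var}(g_{a,b}(X))/8$. It suffices to show that $\operatorname{Var}(\log|X-a|)\le C/d$ for every $a$.

For $d\le7$, this follows from (8). For $d\ge8$, let $Z=|X-a|^2$ and $\bar Z=\mathbf EZ=\frac13+|a|^2$. The difference $Z-\bar Z$ is a sum of independent centred terms bounded by $c_i=1/d+2|a_i|/\sqrt d$. Hence

$$\mathbf E(Z-\bar Z)^4\le3\Big(\sum_ic_i^2\Big)^2\le C\bar Z^2/d^2.$$

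The inequality $\log^2y\le(y-1)^2/y$, Cauchy–Schwarz and (8) now give

$$\mathbf E\log^2(Z/\bar Z)\le\bar Z^{-1}\big(\mathbf E(Z-\bar Z)^4\big)^{1/2}\big(\mathbf EZ^{-2}\big)^{1/2}\le C/d.$$

*Second bound.* Take $x=\eta X$, where $\eta$ is independent of $X$ and uniform on $\{1,2^{-1},\dots,2^{-(\ell-1)}\}$. Since $\varepsilon/\eta\le1/5$, this prior is admissible by (7). Let the reference oracle always pick the point closer to the origin, breaking ties in a fixed way. Call that point $a$, so that $|a|\le|b|$ and $b\ne0$. With $g=g_{a,b}$,

$$\mathrm{KL}(Q_{a,b}\,\|\,P_{x,a,b})=\log(1+e^{-\gamma g(x)})\le\log2+\gamma(-g(x))_+.$$

Put $\alpha=\min(1,d/8)$. We have $|x-a|^2-|x-b|^2\le2|\langle x,b-a\rangle|$, and $\log(1+y)\le y^\alpha/\alpha$ for $y\ge0$. Therefore

$$(-g(x))_+\le C\,|\langle x,b-a\rangle|^\alpha\,|x-b|^{-2\alpha}.$$

Given $\eta$, we have $\mathbf E\langle x,b-a\rangle^2\le4\eta^2|b|^2/(3d)$ and $|x-b|=(\eta+|b|)U_{b/\eta}$. By Cauchy–Schwarz, Jensen's inequality and (8) with $q=4\alpha$,

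$$\mathbf E[(-g(x))_+\mid\eta]\le C\Big(\frac{\eta|b|}{\sqrt d(\eta+|b|)^2}\Big)^\alpha\le\frac C{\sqrt d}\min\Big(\frac\eta{|b|},\frac{|b|}\eta\Big)^{1/8}.$$

The last step uses $\alpha\ge1/8$, and $\alpha=1$ for $d\ge8$. The sum of the right side over all dyadic $\eta$ is at most $C/\sqrt d$. Hence the expectation in (9) is at most $\log2+C\gamma/(\ell\sqrt d)$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** A deterministic algorithm with $N$ queries has at most $2^N$ outputs. Under the uniform prior, (7) gives $2^N(2.1\varepsilon)^d\ge1/2$, that is,

$$N\ge d\log_2\frac1{2.1\varepsilon}-1.\tag{10}$$

This is the lower bound in Theorem 2(b).

For $d\ge3$, success with probability at least $1/2$ and Proposition 7 imply

$$\frac{\varepsilon^{-2}}2\le9\pi^2\exp\Big(\frac{N\gamma^2}{4(d-2)^2}\Big).$$

Since $18\pi^2<14^2$, this is the lower bound in (1), and hence in Theorem 2(a). For $d\le2$, Proposition 7 gives $\varepsilon^{-1/2}/2\le Ce^{C\gamma^2N}$. Combining these two estimates with (10), and taking $\varepsilon_0$ small enough, we obtain in every dimension

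$$N\ge c\,(d+d^2/\gamma^2)L.\tag{11}$$

Finally, $\ell\ge cL$ for $\varepsilon\le\varepsilon_0$. If $\delta\le1/8$, then $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, and Proposition 8 gives

$$N\ge c\Big(\frac d{\gamma^2}+\min\Big\{1,\frac{\sqrt dL}\gamma\Big\}\Big)\log\frac1\delta.$$

If $1/8<\delta\le1/2$, this inequality already follows from (11). Averaging it with (11) completes the proof of Theorem 1. ∎
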